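# Band-Edge Extremum Encoding for Asymptotically Optimal One-Way Estimation of Fractional Delay and Phase from White Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum encoding recovers an integer time-delay between two baseband sensors from a $k$-bit message, and discards the phase. We ask how accurately $k$ bits can determine that phase, and with it the fractional part of the delay. We assume white Gaussian signals, a fixed and known signal-to-noise ratio $S$, arbitrarily long observations, and a delay spread of $2^{(R+o(1))k}$ samples with $0\le R<S/(1+S)$. With errors truncated at one sample, we show that the least mean-square delay error of any one-way scheme is
$$\frac{1+o(1)}{2\pi^2\,S(1+S)\,(1-R)\,k\ln 2}.$$
It is attained by reporting part of the index of an extremum taken at the two band edges. The same message gives the phase as accurately as is asymptotically possible for a one-way scheme that locates the delay. The converse rests on a sharp, dimension-free bound on the Fisher information of an arbitrary message. We also show that two-way communication can raise the factor $S(1+S)$ by at most $1/12$.

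**Index Terms:** Time-delay estimation, phase estimation, distributed estimation, compression for estimation, Fisher information.

## 1. Introduction

In radio-frequency localization, time-delay estimation (TDE) is usually required to be accurate to a small fraction of a sample. When both received signals are available in one place, the attainable accuracy is classical. It is given by the Cramér–Rao bound [1], up to a threshold beyond which ambiguity errors dominate [2].

For sensors that can exchange only $k$ bits, Weiss, Kochman and Wornell proposed extremum encoding, in which one sensor reports the index of its largest sample [3, 4]. In [5] they extended it to complex baseband signals with an integer delay and an unknown phase, which they remove by working with magnitudes. A fractional delay, however, is itself a frequency-dependent phase. This raises a question: *how much can $k$ bits reveal about the phase that [5] discards?*

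Earlier work on accuracy under compression treats particular families of encoders. Fowler and Chen [6] allocate bits across frequency according to Fisher information, and Weiss [7] derives the Cramér–Rao bound for rate-distortion-compressed signals. For the related problem of detection under a continuous delay, [8] notes that a tight converse is missing. We know of no previous determination of the best delay or phase accuracy over all $k$-bit encoders.

The closest results concern a real correlation coefficient $\rho$. Hadar and Shayevitz [9] estimate it from the index of a maximum. Hadar, Liu, Polyanskiy and Shayevitz [10] show that its local minimax risk, multiplied by $2k\ln2$, lies asymptotically between $(1-|\rho|)^2$ and $(1-\rho^2)^2$. Their scheme sends only part of the index and lets the decoder recover the rest, an idea that we borrow. Their bounds differ by a factor of up to four, so an exact answer here calls for a different converse.

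Our main contributions, for white Gaussian signals and unrestricted observation length, are as follows:

- *A joint compression-estimation scheme for fractional delay and phase.* A single band-edge extremum resolves the delay ambiguity and provides both fine estimates.
- *Performance analysis and a matching converse.* We bound the Fisher information of every $k$-bit message. This gives the exact asymptotic one-way risk below a threshold on the delay spread, and limits the gain from interaction.

## 2. Problem Formulation

We use the model of [5], with a delay that need not be an integer. The sensors observe
$$
\begin{aligned}
&x[n], &&\text{(sensor 1, encoder)}\\
&y[n]=\rho\sum_{i\in\mathbb Z}x[i]\,\operatorname{sinc}(n-d-i)+\bar\rho\, z[n], &&\text{(sensor 2, decoder)}
\end{aligned}\tag{1}
$$
where $\operatorname{sinc}(t)=\sin(\pi t)/(\pi t)$ and

- $x[n]$ and $z[n]$ are independent iid $\mathcal{CN}(0,1)$ sequences;
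- $\rho=|\rho|e^{\jmath\theta}$, where $0<|\rho|<1$ is fixed and known, $\bar\rho=\sqrt{1-|\rho|^2}$, and $S=|\rho|^2/\bar\rho^2$ is the signal-to-noise ratio (SNR);
- $d$ is uniform on $[-d_m,d_m]$ and $\theta$ is uniform on the circle, independently of each other and of $x,z$; and
- $d_m\ge1$ and $\log_2d_m=(R+o(1))k$ as $k\to\infty$. A fixed delay spread has $R=0$.

The delay acts as the unitary filter $e^{-\jmath\omega d}$, $|\omega|<\pi$. Hence $y$ is white for every $(d,\theta)$.

A scheme observes both signals over finite windows of any length it chooses, and $x,y$ also denote these finite records. In a *one-way* scheme, the message $m\in\{0,1\}^k$ is a function of $x$. In an *interactive* scheme, $m$ is the transcript of an exchange of at most $k$ bits. In both cases $m$ takes at most $2^k$ values, and the pairs $(x,y)$ that produce a given value form a product set $\mathcal X_m\times\mathcal Y_m$. We consider deterministic schemes, since randomization cannot lower a Bayes risk.

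The estimates $\hat d,\hat\theta$ are functions of $(m,y)$. The risks are
$$
\epsilon_d=\mathbb E\min\{(\hat d-d)^2,1\},\qquad \epsilon_\theta=\mathbb E\min\{(\hat\theta-\theta)^2,1\},
$$
with phase differences reduced to $[-\pi,\pi)$. On the integers, the first loss is the error loss of [5]. Entropies and divergences are in nats.

## 3. A Band-Edge Compression-Estimation Scheme

Suppose $R<|\rho|^2$, which is equivalent to $(1+S)(1-R)>1$. Fix
$$0<\eta<\tfrac12,\qquad 1<\beta<(1+S)(1-R),\tag{2}$$
and set $\omega_0=\pi(1-\eta)$, $N=\lceil2^{\beta k}\rceil$, $b=\lceil\log_2k\rceil$ and $K=2^{k-2b}$.

Each sensor demodulates the two edge bands $|\omega\mp\omega_0|<\pi\eta$:
$$x_\pm(t)=\sqrt\eta\sum_n x[n]e^{\mp\jmath\omega_0n}\operatorname{sinc}(\eta(t-n)),\tag{3}$$
and likewise for $y$ and $z$. These sums are truncated to finite windows in Section 4.2.

The processes $x_+,x_-,z_+,z_-$ are independent and circular Gaussian, with autocorrelation $\operatorname{sinc}(\eta t)$. In particular, the samples $X_\pm[n]=x_\pm(n/\eta)$ are iid $\mathcal{CN}(0,1)$. By (1),
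$$y_\pm(t)=|\rho|e^{\jmath\varphi_\pm}x_\pm(t-d)+\bar\rho z_\pm(t),\qquad \varphi_\pm=\theta\mp\omega_0d.\tag{4}$$

**Band-Edge Extremum Encoding:** The encoder finds
$$J=\arg\max_{0\le n<N}\ \min_\pm|X_\pm[n]|.$$
It sends $J\bmod K$ and the two angles $\arg X_\pm[J]$, each uniformly quantized to $b$ bits. Denote the quantized angles by $\alpha_\pm$.

**Coarse Estimation:** The candidates are the pairs $(n,\ell)$ with $0\le n<N$, $n\equiv J\pmod K$ and $\ell\in k^{-1}\mathbb Z\cap[-d_m,d_m]$. The decoder selects the candidate $(\hat n,\hat\ell)$ with the largest score $\min_\pm|y_\pm(n/\eta+\ell)|$.

**Fine Estimation:** Let $\hat\varphi_\pm=\arg y_\pm(\hat n/\eta+\hat\ell)-\alpha_\pm$. The estimate $\hat d$ is the solution of
$$2\omega_0\hat d\equiv\hat\varphi_--\hat\varphi_+\pmod{2\pi}\tag{5}$$
nearest to $\hat\ell$, and $\hat\theta=\hat\varphi_++\omega_0\hat d$.

### 3.1. A Pilot-Based Interpretation of the Scheme

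The extremum acts as a known two-tone pilot of energy about $\ln N$. Such a pilot measures delay with variance $1/(2S\omega_0^2\ln N)$, so the tones belong at the band edges.

At the decoder, the pilot stands out among about $N^{|\rho|^2}$ candidates. The message leaves about $2^{Rk}N/2^k$ of them. Equating the two gives $\log_2N=(1+S)(1-R)k$. The SNR therefore helps twice: it makes the phase measurement cleaner, and it lets the same $k$ bits point to a stronger pilot.

### 3.2. Algorithmic Complexity

Apart from filtering, the encoder compares $N$ pairs of samples, and the decoder scores at most
$$(N/K+1)(2kd_m+1)=2^{k(\beta-1+R+o(1))}\tag{6}$$
candidates. The observation length is exponential in $k$, as in [5], but with a larger exponent. The SNR enters the design only through (2).

## 4. Statistical Performance Analysis

Define
$$\kappa=\begin{cases}\kappa_1=S(1+S)&\text{for one-way schemes},\\[2pt] \kappa_2=1/\ln^2(1+1/S)&\text{for interactive schemes}.\end{cases}$$
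For fixed $(d,\theta)$, let $F_d$ and $F_\theta$ be the Fisher informations of $(m,y)$ about $d$ and about $\theta$. At the same parameter value, let
$$C=H(m|x)+H(m|y).$$
Our first result is non-asymptotic and does not depend on the window lengths.

**Theorem 1 (Fisher information of a message).** *For every scheme and every $(d,\theta)$,*
$$F_d\le2\pi^2\kappa\,C,\qquad F_\theta\le2\kappa\,C,\qquad C\le k\ln2.$$

**Theorem 2 (Risk upper and lower bounds).** *Let $k\to\infty$, and write $V(\kappa)=1/[2\kappa(1-R)\ln2]$.*

*(a) If $R<|\rho|^2$, the scheme of Section 3, with suitable $\eta$ and $\beta$ depending on $k$, satisfies*
$$\limsup k\epsilon_d\le V(\kappa_1)/\pi^2,\qquad \limsup k\epsilon_\theta\le V(\kappa_1).$$

*(b) If $R<1$, every sequence of schemes satisfies*
$$\liminf k\epsilon_d\ge V(\kappa)/\pi^2,$$
*even if $\theta$ is a known constant. With $\theta$ uniform, if $R=0$ or $\epsilon_d\to0$, then also $\liminf k\epsilon_\theta\ge V(\kappa)$.*

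*(c) If $R>|\rho|^2$, every sequence of one-way schemes satisfies $\liminf\epsilon_d\ge1-|\rho|^2/R$.*

The proofs are in Sections 4.1 and 4.2. For one-way schemes, parts (a) and (b) meet.

**Corollary 1 (Optimal accuracy).** *For $0\le R<|\rho|^2=S/(1+S)$, the infimum $\epsilon_d^*$ of the delay risk over one-way schemes satisfies*
$$\lim_{k\to\infty}k\epsilon_d^*=\frac1{2\pi^2S(1+S)(1-R)\ln2}.$$
*The limit is the same if $\theta$ is known. Among one-way schemes with $\epsilon_d\to0$, the optimal phase risk is asymptotic to $\pi^2\epsilon_d^*$. A single sequence of schemes attains both.*

**Corollary 2 (Value of interaction).** *For $0\le R<|\rho|^2$, interaction can reduce these asymptotic risks by a factor of at most $1+1/[12S(1+S)]$.*

**Proof of Corollary 2.** Write $|\rho|=e^{-T}$, so that $\kappa_1=1/(4\sinh^2T)$ and $\kappa_2=1/(4T^2)$. Differentiating $\coth T-1/T=\sum_{n\ge1}2T/(T^2+n^2\pi^2)$ gives
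$$\frac1{T^2}-\frac1{\sinh^2T}\le\sum_{n\ge1}\frac2{n^2\pi^2}=\frac13.$$
Hence $\kappa_2\le\kappa_1+1/12$. ∎

Since $(1-R)k=k-\log_2d_m+o(k)$, each doubling of the delay spread costs one bit, to first order, until the threshold $R=|\rho|^2$ is reached.

### 4.1. Proof of Theorem 1

We use two lemmas. The first says that a message with little information cannot be sensitive to a small rotation, in any dimension.

**Lemma 1.** *Let $X,Z$ be independent standard Gaussian vectors in $\mathbb R^n$, let $\Omega$ be an antisymmetric matrix, and let $Y=|\rho|e^{-\Omega}X+\bar\rho Z$. Let $m$ take finitely many values, with*
$$\mathbb P(m\mid X=x,Y=y)=f^m(x)g^m(y),\qquad 0\le f^m,g^m\le1.$$
*Denote the law of $(m,Y)$ by $\mathbb P_\Omega$. Then*
$$D(\mathbb P_0\|\mathbb P_\Omega)\le\kappa_2\|\Omega\|^2\,[I(m;X|Y)+I(m;Y|X)],$$
*where $\|\Omega\|$ is the operator norm and the informations are evaluated at $\Omega=0$. If every $g^m\equiv1$, then $\kappa_2$ can be replaced by $\kappa_1$.*

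**Lemma 2.** *Let $\mathbb P_{d,\theta}$ be the law of $(m,y)$ under (1), and let $\mathbb Q$ be its law when $x$ and $y$ are independent. Then*
$$D(\mathbb P_{d,\theta}\|\mathbb Q)+C\le k\ln2.$$

Lemma 2 is a form of a known bound for testing against independence (cf. [10]). The proof of Lemma 1 introduces the rotation gradually while noise is added. This follows the pattern of Wang's proof of his Harnack inequality [11]. We also use standard semigroup calculus [12], and the product $f_rg_r$ below is the entropic interpolation of [13].

**Proof of Lemma 1.** Let $\gamma$ be the standard Gaussian measure and write $|\rho|=e^{-T}$. Let
$$P_rf(x)=\mathbb Ef\big(e^{-r}x+\sqrt{1-e^{-2r}}Z\big)$$
be the Ornstein–Uhlenbeck semigroup. Its generator $\mathcal L=\nabla^2-x\cdot\nabla$ is self-adjoint in $L^2(\gamma)$ and commutes with rotations. We omit the superscript $m$. All sums below are over $m$, and all spatial integrals are against $\gamma$.

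Put $f_r=P_rf$ and $g_r=P_{T-r}g$ for $0\le r\le T$. Then $\mathbb P_\Omega$ has density $g(y)f_T(e^\Omega y)$, and
$$I(m;X|Y)=\sum\int(g_0f_0\ln f_0-g_Tf_T\ln f_T).\tag{7}$$

*Regularization.* Apply the Markov operator $h\mapsto(1-\delta)P_\delta h+\delta\int h$ to every $f$ and $g$. This preserves the identity $\sum f(x)g(y)=1$, and it preserves $g\equiv1$. As $\delta\to0$, the functions converge in $L^2(\gamma)$. Under this convergence, (7) and its counterpart for $I(m;Y|X)$ are continuous, and the divergence is lower semicontinuous.

After discarding terms that vanish identically, we may therefore assume that all $f,g$ are bounded away from zero and have bounded derivatives of every order. This justifies the differentiations below.

*Cancellation over messages.* We have $\sum f_r(x)g_r(y)=1$ for all $x,y$. Differentiating and then setting $y=x$ gives
$$\sum g_r\nabla f_r=0,\qquad\sum\nabla f_r\cdot\nabla g_r=0.\tag{8}$$

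*The information terms.* Since $\partial_rg_r=-\mathcal Lg_r$, a smooth family $\psi_r$ satisfies
$$\frac{\mathrm d}{\mathrm dr}\int g_r\psi_r=\int g_r(\partial_r-\mathcal L)\psi_r.\tag{9}$$
Define
$$A(r)=\sum\int g_r\frac{|\nabla f_r|^2}{f_r},\qquad B(r)=\sum\int f_r\frac{|\nabla g_r|^2}{g_r}.$$
For $\psi_r=f_r\ln f_r$ we have $(\partial_r-\mathcal L)\psi_r=-|\nabla f_r|^2/f_r$. By (7), (9) and symmetry,
$$\int_0^TA\,\mathrm dr=I(m;X|Y),\qquad\int_0^TB\,\mathrm dr=I(m;Y|X).\tag{10}$$

*The gradual rotation.* Let $\phi$ be smooth, with $\phi(0)=0$ and $\phi(T)=1$. Set
$$\tilde f_r(x)=f_r(e^{\phi(r)\Omega}x),\qquad u=\ln(f_r/\tilde f_r),\qquad h=f_rg_r,\qquad G(r)=\sum\int hu.$$
Then $G(0)=0$ and $G(T)=D(\mathbb P_0\|\mathbb P_\Omega)$. Since $\partial_r\tilde f_r=\mathcal L\tilde f_r+\phi'\,\Omega x\cdot\nabla\tilde f_r$, the chain rule gives
$$(\partial_r-\mathcal L)(f_ru)=-f_r|\nabla u|^2+\phi'f_r\,\Omega x\cdot\nabla u-\phi'\,\Omega x\cdot\nabla f_r.$$
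Therefore
$$
\begin{aligned}
G'(r)&\overset{\text{(a1)}}=\sum\int\big(-h|\nabla u|^2+\phi'h\,\Omega x\cdot\nabla u\big)\\
&\overset{\text{(b1)}}=\sum\int\big(-h|\nabla u|^2+\phi'\,\Omega\nabla h\cdot\nabla u\big)\\
&\overset{\text{(c1)}}\le\frac{\phi'^2\|\Omega\|^2}4\sum\int\frac{|\nabla h|^2}h\\
&\overset{\text{(d1)}}=\frac{\phi'^2\|\Omega\|^2}4\,\big(A(r)+B(r)\big).
\end{aligned}\tag{11}
$$
The steps are justified as follows.

- (a1) uses (9) and the first identity in (8).
- (b1) is Gaussian integration by parts. The second-derivative term $h\sum_{i,l}\Omega_{il}\partial_i\partial_lu$ vanishes because $\Omega$ is antisymmetric. This step removes the dimension.
- (c1) completes the square in $\nabla u$.
- (d1) uses the second identity in (8).

Taking $\phi(r)=r/T$ and integrating (11) proves the first claim, by (10) and $\kappa_2=1/(4T^2)$.

*The one-way case.* Now let $g\equiv1$, so that $B=0$. We have $\nabla P_sf=e^{-s}P_s\nabla f$ and, by Cauchy–Schwarz, $|P_s\nabla f|^2\le P_sf\cdot P_s(|\nabla f|^2/f)$. Hence $e^{2r}A(r)$ is nonincreasing.

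Choose $\phi(r)=S(e^{2r}-1)$, which equals $1$ at $T$ because $e^{2T}=1+1/S$. Apply Chebyshev's integral inequality, with weight $e^{-2r}$, to the increasing function $e^{4r}$ and the nonincreasing function $e^{2r}A(r)$:
$$
\frac14\int_0^T\phi'^2A\,\mathrm dr=S^2\int_0^Te^{4r}A\,\mathrm dr\le S^2\,\frac{\int_0^Te^{2r}\mathrm dr}{\int_0^Te^{-2r}\mathrm dr}\int_0^TA\,\mathrm dr.
$$
The ratio equals $e^{2T}$, and $S^2e^{2T}=\kappa_1$. ∎

**Proof of Lemma 2.** The law of $y$ is the same under both measures, and $\mathbb Q(m|y)=\mathbb P(x\in\mathcal X_m)$ for $y\in\mathcal Y_m$. Write $p_m=\mathbb P(x\in\mathcal X_m)$. Then
$$D(\mathbb P_{d,\theta}\|\mathbb Q)=\mathbb E\ln(1/p_m)-H(m|y).$$
Given $m$, the law of $x$ is supported on $\mathcal X_m$, so its divergence from the marginal law is at least $\ln(1/p_m)$. Thus $\mathbb E\ln(1/p_m)\le I(m;x)\le k\ln2-H(m|x)$. ∎

We now prove Theorem 1. Lemma 2 gives $C\le k\ln2$.

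To apply Lemma 1, embed the observation windows in a cyclic record of odd length $L$. Define the cyclic delay $U_d$ by multiplying the DFT coefficient at $\omega_l=2\pi l/L$, $|l|<L/2$, by $e^{-\jmath\omega_ld}$. Express the decoder's record in the coordinates $e^{-\jmath\theta}U_d^{-1}y$, and pass to real coordinates scaled by $\sqrt2$.

The parameter $(d,\theta)$ then corresponds to $\Omega=0$, and $(d+\Delta,\theta)$ corresponds to an antisymmetric $\Omega$ with $\|\Omega\|\le\pi|\Delta|$. Lemma 1 applies, and its information term is $H(m|X)+H(m|Y)$. Restricting the records to the windows can only decrease the divergence and increase these entropies.

As $L\to\infty$, the cross-covariances on the windows are Riemann sums that converge to those of (1). The limiting Gaussian law is nondegenerate because $|\rho|<1$, so the laws converge in total variation. Conditional entropies of the finite-valued $m$ are continuous under this convergence, and divergence is lower semicontinuous. Hence
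$$D(\mathbb P_{d,\theta}\|\mathbb P_{d+\Delta,\theta})\le\pi^2\kappa\,C\Delta^2.\tag{12}$$

The Gaussian density $p(x,y)$ is smooth in $d$. The score of $(m,y)$ is therefore the square-integrable variable $s=\mathbb E[\partial_d\ln p(x,y)\mid m,y]$, and $F_d=\mathbb Es^2$. For bounded $w(m,y)$, the Donsker–Varadhan inequality bounds the left side of (12) from below by
$$-\Delta\,\mathbb E_{d}w-\ln\mathbb E_{d+\Delta}e^{-\Delta w}=\Delta^2\Big(\mathbb E_d[ws]-\tfrac12\operatorname{Var}_dw\Big)+o(\Delta^2).$$
Let $\Delta\to0$, and then let $w\to s$ in $L^2$. This gives $F_d/2\le\pi^2\kappa C$.

A change of $\theta$ by $\Delta$ has $\|\Omega\|=|\Delta|$, so the same argument gives $F_\theta\le2\kappa C$. ∎

### 4.2. Proof of Theorem 2

**Upper bound (a).** Fix $\eta,\beta$ as in (2), and condition on $(d,\theta)$. The bounds below are uniform in $(d,\theta)$. For each $n$, define the residuals
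$$e_{n,\pm}(\Delta)=y_\pm(n/\eta+d+\Delta)-|\rho|e^{\jmath\varphi_\pm}X_\pm[n]\operatorname{sinc}(\eta\Delta).$$
By (4) and the sampling expansion of $x_\pm$,
$$e_{n,\pm}(\Delta)=|\rho|e^{\jmath\varphi_\pm}\sum_{i\ne0}X_\pm[n+i]\operatorname{sinc}(\eta\Delta-i)+\bar\rho z_\pm(n/\eta+d+\Delta).\tag{13}$$
The two residual processes are independent of each other and of $(X_+[n],X_-[n])$. They are circular Gaussian, with variance at most $1$.

*The coarse estimate.* If $J=n$, each candidate $(n',\ell)$ has a deterministic offset $\Delta=(n'-n)/\eta+\ell-d$. Call it *near* if $|\Delta|\le k$, and *far* otherwise. Since $R<1$, we have $K/\eta>2d_m+k$ for large $k$, so every near candidate has $n'=n$. There are at most $2k^2+1$ near candidates, and one of them has $|\Delta|\le1/k$.

Let $a=\frac12\ln(N/k)$ and $\mathcal A_n=\{\min_\pm|X_\pm[n]|^2\ge a\}$. These events are independent, each of probability $e^{-2a}=k/N$. Hence $\mathcal A_J$ fails with probability at most $e^{-k}$.

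Let $\mathcal B_n$ be the event that at least one of the following holds:

1. $\max_\pm|X_\pm[n]|^2>2a$;
2. $\max_\pm|e_{n,\pm}(\Delta)|>\ln k$ at some near offset;
3. $\min_\pm|e_{n,\pm}(\Delta)|>|\rho|\sqrt a-3\ln k$ at some far offset.

By independence, (6) and the union bound,
$$\mathbb P(\mathcal B_n|\mathcal A_n)\le2e^{-a}+2(2k^2+1)e^{-\ln^2k}+2^{k(\beta-1+R-|\rho|^2\beta+o(1))}.$$
The last exponent is negative by (2), since $1-|\rho|^2=1/(1+S)$. The right side thus decays faster than any power of $k$. Because $\sum_n\mathbb P(\mathcal A_n)=k$, the event $\mathcal G=\mathcal A_J\setminus\mathcal B_J$ satisfies
$$\mathbb P(\mathcal G^c)\le e^{-k}+\sum_n\mathbb P(\mathcal A_n\cap\mathcal B_n)=o(1/k).\tag{14}$$

On $\mathcal G$, put $\mu=\min_\pm|X_\pm[J]|\in[\sqrt a,\sqrt{2a}]$. The scores obey three bounds.

- A candidate with $|\Delta|\le1/k$ scores at least $|\rho|\mu-\ln k-o(1)$.
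- A near candidate with $|\Delta|>1/4$ scores at most $\sigma|\rho|\mu+\ln k$, where $\sigma=\sup_{|t|\ge1/4}|\operatorname{sinc}(\eta t)|<1$.
- A far candidate scores at most $|\rho|\sqrt a-3\ln k+\sqrt{2a}/(\pi\eta k)$.

Since $a$ is of order $k$, for large $k$ the first bound exceeds the other two. Thus, on $\mathcal G$, we have $\hat n=J$, and $\hat\Delta=\hat\ell-d$ satisfies $|\hat\Delta|\le1/4$.

*The fine estimate.* Let $\tilde e_\pm=e_{J,\pm}\,e^{-\jmath(\varphi_\pm+\arg X_\pm[J])}$. On $\mathcal G$ we have $|\tilde e_\pm(\hat\Delta)|\le\ln k$, and the quantization errors are at most $\pi/k$. The phase errors $\xi_\pm=\hat\varphi_\pm-\varphi_\pm$ therefore satisfy
$$\xi_\pm=\frac{\operatorname{Im}\tilde e_\pm(\hat\Delta)}{|\rho|\,|X_\pm[J]|\operatorname{sinc}(\eta\hat\Delta)}+O\Big(\frac{\ln^2k}k\Big)=o(1).\tag{15}$$
The solutions of (5) are more than $1$ apart, and one of them is within $o(1)$ of $d$. That one is nearest to $\hat\ell$. Hence, on $\mathcal G$,
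$$\omega_0(\hat d-d)=\tfrac12(\xi_--\xi_+),\qquad\hat\theta-\theta=\tfrac12(\xi_-+\xi_+).\tag{16}$$

We next remove the dependence of (15) on $\hat\Delta$. Given $J=n$, the samples $X_\pm[n+i]$, $i\ne0$, have independent uniform phases, so they are uncorrelated. Their conditional second moments are at most $1$, because increasing one of their magnitudes cannot make $J=n$ more likely.

By (13) and the identity $\sum_i\operatorname{sinc}'(t-i)^2=\pi^2/3$, it follows that $\mathbb E|\tilde e_\pm'(\Delta)|^2\le\pi^2\eta^2/3$. Writing $\|\cdot\|_2$ for the root mean square,
$$\Big\|\sup_{|\Delta|\le1/4}|\tilde e_\pm(\Delta)-\tilde e_\pm(0)|\Big\|_2\le\int_{-1/4}^{1/4}\|\tilde e_\pm'(\Delta)\|_2\,\mathrm d\Delta\le\eta.\tag{17}$$

At $\Delta=0$, only the noise term of (13) remains. Given $x$, the variables $\tilde e_\pm(0)$ are therefore independent $\mathcal{CN}(0,\bar\rho^2)$. Define
$$\zeta_\pm=\frac{\operatorname{Im}\tilde e_\pm(0)}{|\rho|\,|X_\pm[J]|}.$$
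The event $\mathcal A_J$ depends only on $x$. On it, $\zeta_+$ and $\zeta_-$ are conditionally independent and centered, with variances at most $1/(2Sa)$.

On $\mathcal G$ we also have $1\le1/\operatorname{sinc}(\eta\hat\Delta)\le1+\eta$. By (15) and (17),
$$\|(\xi_\pm-\zeta_\pm)\mathbb 1_{\mathcal G}\|_2\le\frac{3\eta+o(1)}{|\rho|\sqrt a}.$$
Combining this with (14), (16) and $4a=(2+o(1))\beta k\ln2$ yields
$$\limsup_{k\to\infty}\ k\max\{\omega_0^2\epsilon_d,\ \epsilon_\theta\}\le\frac{(1+6\eta/\bar\rho)^2}{2S\beta\ln2}.$$

*Finite windows.* For each $k$, the scheme uses finitely many sums of the form (3), and their truncations converge in mean square. Ties and quantizer boundaries have probability zero, and the losses are bounded and continuous. Sufficiently long finite windows therefore change the risks by less than $k^{-2}$.

Finally, let $\eta\downarrow0$ and $\beta\uparrow(1+S)(1-R)$ sufficiently slowly with $k$. This proves (a).

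**Lower bound (b).** The event $|\hat d-d|<1$ has probability at least $1-\epsilon_d$. It would have probability at most $1/d_m$ if $d$ were independent of $(m,y)$. Since $\mathbb Q$ does not depend on $(d,\theta)$, data processing gives
$$(1-\epsilon_d)\ln d_m-\ln2\le I(d,\theta;m,y)\le\mathbb E\,D(\mathbb P_{d,\theta}\|\mathbb Q).\tag{18}$$
Hence, if $\epsilon_d\to0$ or $R=0$, Lemma 2 implies
$$\mathbb EC\le(1-R+o(1))\,k\ln2.\tag{19}$$

We finish with a van Trees argument [14]. Let $e=\hat d-d$, let $s$ be the score from Section 4.1, and set $\chi(d)=\min\{1,\sqrt k\,(d_m-|d|)\}$. We have
$$\partial_d\,\mathbb E_{d,\theta}\sin e=\mathbb E_{d,\theta}[s\sin e-\cos e].$$
Multiply by $\chi$, integrate by parts over $d$, and average over $\theta$. This gives
$$\mathbb E[\chi\cos e]=\mathbb E[(\chi s+\chi')\sin e].$$
Now $\mathbb E\chi\ge1-k^{-1/2}$ and $\mathbb E\chi'^2\le\sqrt k$. Also, $\sin^2e\le\min\{e^2,1\}$ and $1-\cos e\le2\min\{e^2,1\}$. By Cauchy–Schwarz and Theorem 1,
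$$1-k^{-1/2}-2\epsilon_d\le\sqrt{\epsilon_d}\,\Big(\sqrt{2\pi^2\kappa\,\mathbb EC}+k^{1/4}\Big).$$
Along any subsequence on which $k\epsilon_d$ is bounded, (19) applies, and the bound on $\epsilon_d$ follows. The argument is unchanged if $\theta$ is a known constant.

For the phase, integration over the circle needs no cutoff $\chi$. It gives $1-2\epsilon_\theta\le\sqrt{2\kappa\,\epsilon_\theta\,\mathbb EC}$, and (19) completes the proof of (b).

**Threshold (c).** For a one-way scheme, $D(\mathbb P_{d,\theta}\|\mathbb Q)=I(m;y)$ at the given parameter. The cross-covariance of $x$ and $y$ has norm at most $|\rho|$, so $y$ is a degraded version of $|\rho|x+\bar\rho z$.

The Gaussian entropy-decay inequality $\operatorname{Ent}_\gamma(P_Tf)\le e^{-2T}\operatorname{Ent}_\gamma(f)$ [12], applied to each $f=\mathbb 1_{\mathcal X_m}$ and summed, then gives $I(m;y)\le|\rho|^2k\ln2$. Substituting in (18) proves (c). ∎

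## 5. Numerical Illustration

The table evaluates the asymptotic constants; no simulations are involved. For comparison, $n$ uncompressed sample pairs carry Fisher information about $2\pi^2Sn/3$ on the delay [1]. At $R=0$, one optimally used bit is therefore worth $3(1+S)\ln2$ such samples.

| SNR | One-way constant $\kappa_1$ | Interactive bound $\kappa_2$ | Samples per bit |
|---|---|---|---|
| −10 dB | 0.11 | 0.174 | 2.3 |
| 0 dB | 2 | 2.081 | 4.2 |
| 10 dB | 110 | 110.083 | 22.9 |
| 20 dB | 10100 | 10100.083 | 210 |

From 0 dB upward, interaction can improve the constant by at most about 4%. The scheme reaches the high-SNR entries only with very long observations, so they should be read as fundamental limits.

## 6. Concluding Remarks

For white Gaussian baseband signals with known SNR and $R<|\rho|^2$, we determined the optimal asymptotic accuracy of one-way $k$-bit delay estimation, together with that of the accompanying phase estimate. Compared with the classical Cramér–Rao bound, the band-edge frequency replaces the root-mean-square bandwidth, and $S(1+S)$ replaces the SNR.

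We have not determined whether interaction gives any gain at all, nor the optimal risk when the observation length is also constrained. Lemma 1 applies to any rotation of the signal space, and a frequency shift is one, so it may also be useful for joint delay and Doppler estimation.
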